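# Actuator Security Indices Under Publicly Known Switching: Gains, Optimal Schedules, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security index of an actuator is the least number of sensors and actuators that must be compromised for a perfectly undetectable attack on it. We ask how large this index can be made if the plant changes its realization at every time step, following a schedule that the attacker knows in full. We consider discrete-time structured systems in which each actuator drives its own state, each sensor measures one state, and the actuated states have self-loops. Although nothing is hidden, there are networks in which switching raises the index of a chosen actuator from 3, the best value over all time-invariant realizations, to about half the number of states. For every period below a threshold $\tau$ determined by the graph, we find the largest index exactly. It is given by one minimum cut, and for almost every realization it is attained by turning couplings on and off. At period $\tau$, our construction is within a factor of two of every schedule, periodic or not. This factor is sharp for the construction, and the construction is optimal in single-layer networks. We also show that slow switching brings no gain, and that no schedule lifts the smallest index in the network above its generic value.

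## I. Introduction

An attacker who controls an actuator can hide its effect by taking over further actuators and sensors. The security index $\delta$ of Milošević, Teixeira, Johansson, and Sandberg [1] counts the components needed to hide that effect completely. Since $\delta$ depends on the numerical realization of the plant, they also introduced the robust index $\delta_r$, a structural upper bound valid for every realization.

In [1], changes of realization are a nuisance, and they are assumed to be slow compared with the attack [1, Remark 1]. An operator may, however, be able to change the realization deliberately and quickly, for instance by scheduling communication links. This seems useless against an attacker who knows the schedule, since the attack behind $\delta_r$ can simply be recomputed at every step. We show that it is not useless. A public schedule can be far more secure than each realization it visits, and than every other realization of the same structure. We then ask how much can be gained, and at which period.

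*Literature Review.* Security indices were introduced for static estimation in [2] and extended to dynamical systems in [3]. Perfectly undetectable attacks were related to vertex separators in [4], which led to $\delta_r$. The index $\delta$ has a generic value, characterized by linkings in [5]. These works treat time-invariant plants.

Changing the plant to reveal an attack was proposed in [6]. Moving target defenses [7], [8] use time-varying dynamics that are hidden from the attacker. Periodic topology switching [9] and dual-rate sampling [10] have been used against zero-dynamics attacks, with [9] allowing an attacker who learns the topologies. To our knowledge, the largest security index attainable under a public schedule has not been studied.

Our arguments borrow from coding and sampling theory. Limiting the traffic on vulnerable links and adding a generic linear code is a strategy of Cui, Ho, and Kliewer [11] for secure network coding. The counting in Theorem 3 is that of the share-size bound for ramp secret sharing [12]. Recovering a signal from several slowly sampled filters is the idea of Papoulis [13]. In our setting, every node stores a single real number, the attacked signal cannot be encoded before it enters the network, and the graph may have cycles. Thus, the timing of the links must be designed together with the code.

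*Contributions.* We fix one actuator and use the dedicated actuators and sensors of [1]. Our lower bounds also require self-loops at the other actuated states.

Firstly, we determine the largest index over all schedules of period $T$, for every $T$ below a threshold $\tau$ (Theorems 1 and 2, Corollary 1). The optimal schedule only turns couplings on and off, and it is found by maximum flow computations.

Secondly, we bound the index under arbitrary schedules (Theorem 3). Our schedule of period $\tau$ achieves at least $\delta_r+1-\tau$, which is more than half of the optimum in general and equals the optimum in single-layer networks (Theorem 4). The gain over the best time-invariant realization can be linear in the number of states (Section VI).

Thirdly, we identify two limits. The switching has to be fast (Proposition 1), and it cannot raise the smallest index in the network above its generic value (Proposition 2).

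The exact optimum for periods $T\ge\tau$ in general networks is not determined here.

*Organization.* Section II formulates the problem, and Section III gives the two limits. Sections IV and V treat periodic and arbitrary schedules. Section VI contains examples, and Section VII concludes. The proofs are in the Appendix.

## II. Security Index Under Switching

### A. Model Setup

A structural model consists of binary matrices $[A],[B],[C]$. A *realization* is a triple of real matrices $(A,B,C)$ that vanish wherever the structural matrices do. The remaining entries are free, and "almost every" refers to Lebesgue measure on them. There are $n_x$ states, and some of the sensors may be protected. The actuators and the unprotected sensors are called *components*.

**Assumption 1.** Each actuator drives exactly one state, with a nonzero gain in every realization. Different actuators drive different states. Each sensor measures one state.

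This is the setting of [1], and it is in force throughout. A *schedule* is a sequence of realizations $\sigma=(A(k),B(k),C(k))_{k\ge0}$. By linearity, the deviation caused by an attack $a$ obeys

$$x(k+1)=A(k)x(k)+B_a(k)a(k),\qquad y(k)=C(k)x(k)+D_a a(k),\qquad x(0)=0. \tag{1}$$

The vector $a(k)$ has one entry per component. The matrix $B_a(k)$ applies the actuator entries through $B(k)$, and $D_a$ adds the sensor entries to the corresponding readings. The attacker knows the entire schedule, including its future.

We fix a target actuator $u_0$, denote the state it drives by $x_0$, and denote its attack signal by $a_0$. The next assumption is used only for lower bounds.

**Assumption 2.** $[A](j,j)=1$ for every state $x_j$ driven by an actuator other than $u_0$.

### B. Problem Formulation

An attack is *perfectly undetectable* if $y(k)=0$ for all $k$. Let $\|a\|_0$ be the number of components whose attack signal is not identically zero. We define

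$$\delta_\sigma(u_0)=\min\{\|a\|_0:\ \text{(1) holds},\ y=0,\ a_0\ne0\},$$

with $\min\emptyset=+\infty$. For a constant schedule, this is the index $\delta(u_0)$ of [1].

**Problem 1.** Find

$$\delta^{(T)}=\sup_{\sigma\text{ of period }T}\delta_\sigma(u_0)\qquad\text{and}\qquad \delta^*=\sup_{\sigma}\delta_\sigma(u_0).$$

The period need not be minimal. The value $\delta^{(1)}$, the best time-invariant index, is our baseline.

The graph $\mathcal G$ of the model has the states and sensors as vertices. It has an edge $x_j\to x_l$ if $[A](l,j)=1$, and an edge from each measured state to its sensors. The robust index $\delta_r$ of $u_0$ is one plus the least size of a set that meets all paths from $x_0$ to the sensors and consists of unprotected sensors and states driven by other actuators. If $\delta_r=+\infty$, some time-invariant realization already has $\delta(u_0)=+\infty$ [1, Corollary 1]. We therefore assume $\delta_r<+\infty$.

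## III. Two Limits of Switching

We first show that the regime considered in [1] leaves no room for improvement.

**Proposition 1.** Suppose that $\sigma$ equals a realization $(A,B,C)$ at $n_x+1$ consecutive time steps. Then $\delta_\sigma(u_0)$ is at most the index $\delta(u_0)$ of that realization.

Thus, a slowly switched plant is no more secure than its weakest mode. The second limit concerns all the actuators together.

**Proposition 2.** The number $\min_j\delta(u_j)$ has the same value $\delta_{\min}$ for almost every realization. Every schedule satisfies $\min_j\delta_\sigma(u_j)\le\delta_{\min}$.

Switching is therefore a tool for protecting a critical actuator. It cannot lift all the indices above $\delta_{\min}$.

## IV. Periodic Schedules

### A. Cuts

The *core* is the set of states reachable from $x_0$ along paths that contain no state driven by another actuator. It includes $x_0$, and it is the set $\mathcal X_{u_0}$ of [1, Theorem 3]. Let $m$ be the number of sensors measuring core states. All of them are unprotected, since $\delta_r<+\infty$.

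Let $\mathcal H$ be obtained from $\mathcal G$ by deleting the core and its sensors. The *frontier* $\mathcal F$ is the set of states of $\mathcal H$ with an in-neighbor in the core. Every frontier state is actuated. A vertex of $\mathcal H$ is *exposed* if it is an actuated state or an unprotected sensor, and *sheltered* otherwise. We identify each exposed vertex with its component.

A *cut* is a set $Z$ of vertices of $\mathcal H$ that meets every path in $\mathcal H$ from $\mathcal F$ to a sensor, endpoints included. Let $e(Z)$ and $h(Z)$ be the numbers of exposed and sheltered vertices in $Z$. Define

$$P_T=\min_Z\{e(Z)+T\,h(Z)\},\qquad \kappa=\min_{Z:\,h(Z)=0}e(Z),\qquad \tau=\min\{T\ge1:P_T=\kappa\}.$$

Each $P_T$ is the value of a minimum cut problem with vertex capacities $1$ and $T$. It is nondecreasing in $T$, and it equals $\kappa$ once $T\ge\kappa$. Hence, $\tau$ is well defined and computable in polynomial time.

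**Lemma 1.** $\delta_r=1+m+\kappa$, and $\delta_\sigma(u_0)\le\delta_r$ for every schedule $\sigma$.

The inequality is [1, Theorem 2], applied at each time step.

### B. Upper Bound

The robust index uses only cuts that the attacker can occupy entirely. Cuts with sheltered vertices give further bounds, which depend on the period.

**Theorem 1.** For every schedule $\sigma$ of period $T$ and every cut $Z$ with $h(Z)\ge1$,

$$\delta_\sigma(u_0)\le m+e(Z)+(h(Z)-1)T+2.$$

The reason is as follows. Once the exposed part of $Z$ is compromised, the operator learns at most $h(Z)T$ numbers per period, and needs $T$ of them to follow $a_0$. Each well-chosen frontier actuator spoils at least one of these numbers.

### C. An Optimal Schedule

We now show that the operator can prevent any component from spoiling more than one number per period. Let

$$\ell_T=m+P_T-T+2,$$

and let $\circ$ denote the entrywise product.

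**Theorem 2.** Let Assumption 2 hold and let $T\ge1$. There is a $T$-periodic sequence of binary matrices $\Lambda(k)$ with unit diagonal such that, for almost every realization $(A,B,C)$, the schedule $\sigma=(\Lambda(k)\circ A,\,B,\,C)$ satisfies

$$\delta_\sigma(u_0)\ge\ell_T.$$

The sequence can be computed in time polynomial in $T$ and the size of $\mathcal G$.

In this schedule, the frontier states filter $a_0$, and $P_T$ of them are sampled once per period. The samples travel to the sensors along routes that share the sheltered vertices in time and use each exposed vertex at most once. The $P_T$ samples describe $T$ unknown values of $a_0$, so more than $P_T-T$ of them must be spoiled. The self-dynamics of the states, the actuators, and the sensors are never switched.

**Corollary 1.** Let Assumption 2 hold. If $T<\tau$ or $T=1$, then

$$\delta^{(T)}=m+P_T-T+2.$$

Moreover, $\ell_1\le\ell_2\le\dots\le\ell_\tau=\delta_r+1-\tau$. For every level $d\le\ell_\tau$, the shortest period at which index $d$ can be reached is the least $T$ with $\ell_T\ge d$.

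## V. Arbitrary Schedules

Theorem 1 becomes weaker as the period grows. The next bound does not involve a period.

**Theorem 3.** Let $Z$ be a cut with $h(Z)\ge1$, and let $f=|\mathcal F\setminus Z|$. Every schedule $\sigma$ satisfies

$$\delta_\sigma(u_0)\le m+e(Z)+f-\lceil f/h(Z)\rceil+2.$$

For $h(Z)=1$, the bound is $m+e(Z)+2$, however large the frontier is. A bottleneck of one sheltered vertex thus cannot be overcome by switching. Wider bottlenecks largely can, as the next theorem shows.

We call the network *single-layer* if every exposed vertex is a frontier state, and every frontier state has a path in $\mathcal H$ to a sensor that avoids the other frontier states. The sheltered part of such a network is otherwise arbitrary.

**Theorem 4.** Let Assumption 2 hold. Then

$$\ell_\tau\le\delta^*<2\ell_\tau,\qquad\text{where }\ \ell_\tau=\delta_r+1-\tau.$$

If $\tau=1$, then $\delta^*=\ell_\tau$. If $\tau\ge2$, let $Z$ be a cut attaining $P_{\tau-1}$. Then $h(Z)\ge1$, and the following hold.

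1. If $h(Z)=1$, then $\delta^*=\ell_\tau$.
2. If $h(Z)\ge2$, then $\ell_\tau>(1-1/h(Z))\,\delta_r$.
3. If the network is single-layer, then $\delta^*=\ell_\tau$.

In other words, either our schedule is optimal among all schedules, or it recovers more than half of $\delta_r$. Two minimum cuts also indicate whether switching is worth considering.

**Corollary 2.** Let Assumption 2 hold. If $P_2\ge P_1+2$, then a schedule of period two has a larger index than every time-invariant realization. Otherwise, $\delta^*\le\delta^{(1)}+1$.

## VI. Illustrative Examples

### A. A Network With Few Hubs

Let $x_0$ feed $N$ actuated states $f_1,\dots,f_N$, each with a self-loop. Each $f_j$ feeds each of $h$ unactuated hubs $v_1,\dots,v_h$, where $2\le h<N$. Every hub has a protected sensor.

This network is single-layer, with $m=0$, $\kappa=N$, $P_T=\min\{N,hT\}$, and $\tau=\lceil N/h\rceil$. Corollary 1 and Theorem 4 give

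$$\delta^{(T)}=(h-1)T+2\quad(T<\tau),\qquad \delta^*=N-\lceil N/h\rceil+2,\qquad \delta_r=N+1.$$

For $h=2$, the network has $N+3$ states. No time-invariant realization has an index above $3$, while switching gives $\lfloor N/2\rfloor+2$. The table lists some values for $N=100$.

| Hubs $h$ | $\delta^{(1)}$ | $\delta^{(5)}$ | $\delta^*$ | Period $\tau$ | $\delta_r$ |
|---|---|---|---|---|---|
| 2 | 3 | 7 | 52 | 50 | 101 |
| 10 | 11 | 47 | 92 | 10 | 101 |

The case $N=4$, $h=2$ can be checked by hand. Let $x_0(k+1)=a_0(k)$ and $f_j(k+1)=\theta_jf_j(k)+x_0(k)+a_j(k)$, with distinct $\theta_j$. The hubs copy $f_1,f_2$ at even times and $f_3,f_4$ at odd times. If $f_j$ is not attacked and $y=0$, then

$$0=f_j(k)-\theta_j^2f_j(k-2)=x_0(k-1)+\theta_jx_0(k-2)$$

whenever $f_j$ is read. Two such relations force $x_0=0$. For equal parities this is because the $\theta_j$ differ, and for opposite parities it follows by induction on $k$. Hence, the attacker needs $u_0$ and three more actuators, although two more suffice in any time-invariant realization.

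Assumption 2 cannot simply be dropped. If this network has no self-loops, an impulse in $a_0$ reaches all the hubs at the same step. At most $h$ frontier actuators then cancel it, under any schedule.

### B. Effect on the Other Actuators

In the schedules just described, with $T\ge2$, the attacker can move $f_j$ and restore it between two readings. The frontier actuators then have index $1$. Spare hubs remove this weakness.

For $h\ge3$, run the optimal two-hub schedule on $v_1,v_2$. Let the other hubs compute fixed combinations of $f_1,\dots,f_N$, given by a Vandermonde matrix with $h-2$ rows and distinct nodes. An undetectable attack with $a_0\ne0$ needs at least $\lfloor N/2\rfloor+2$ components. One with $a_0=0$ produces a nonzero kernel vector of the Vandermonde matrix, so it needs at least $h-1$.

For $N=100$ and $h=10$, the target has index at least $52$, and every other actuator has index at least $9$. Without switching, the index of the target is at most $11$.

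### C. Sharpness of the Factor Two

Take the two-hub network with $2N$ frontier states, and remove its sensors. Add unactuated states $w_1,\dots,w_N$, each fed by both hubs and measured by an unprotected sensor. Then $\kappa=N$, $P_T=\min\{N,2T\}$, and $\ell_\tau=\lfloor N/2\rfloor+2$.

Now run the optimal two-hub schedule, and set $w_l(k+1)=v_1(k)+l\,v_2(k)$. If two sensors are not attacked, then $y=0$ forces $v_1=v_2=0$. By Section VI-A, this requires $N+1$ frontier actuators when $a_0\neq0$. Otherwise, at least $N-1$ sensors are attacked. Hence $\delta^*\ge N$, and $\delta^*/\ell_\tau\to2$ as $N\to\infty$. In particular, the formula of Corollary 1 does not extend to all periods.

## VII. Conclusion and Future Work

Switching can protect an actuator without any secrecy. It lets many actuated states share a few trusted channels in time, so that no compromised component controls a whole channel. Under Assumptions 1 and 2, we found the optimal index for all periods below $\tau$. We also found the optimum over all schedules, exactly in single-layer networks and within a factor of two in general.

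The complexity of computing $\delta^*$ exactly remains open. The related problem in [11] is NP-hard, but we do not have a reduction. Further, our schedules may turn some couplings off permanently, and they address only perfect undetectability. Constraints on control performance and detection margins under noise are left for future work.

## Appendix

Let $\mathbb K$ be the field of formal Laurent series in $z$ with real coefficients. Signals are taken to be zero at negative times.

### A. Proofs of Section III

**Proof of Proposition 1.** We may assume that the realization has a finite index. Let $S$ be the set of components used by an optimal attack, and let a superscript $S$ select the corresponding columns. The series $\sum_kx(k)z^k$ and $\sum_ka(k)z^k$ give a kernel vector over $\mathbb K$ of

$$R(z)=\begin{bmatrix}I-zA&-zB_a^{S}\\ C&D_a^{S}\end{bmatrix}$$

whose $u_0$ entry is nonzero. Thus, the $u_0$ column is a combination of the other columns.

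Choose a basis among the other columns and apply Cramer's rule. We obtain a kernel vector with a nonzero $u_0$ entry, all of whose nonzero entries are minors of $R$ up to sign. Only $n_x$ rows of $R$ depend on $z$, each affinely, so these minors have degree at most $n_x$.

The coefficients of this vector form a trajectory with $x(0)=0$, $y=0$, and $a_0\ne0$, in which $x$ and $a$ vanish after time $n_x$. Shifted to the interval on which $\sigma$ is constant, it is a trajectory of (1). ∎

**Proof of Proposition 2.** An attack on sensors alone is always visible. Hence, the smallest actuator index is the least size of a set $S$ of components that supports a nonzero perfectly undetectable attack.

For a time-invariant realization, $S$ has this property if and only if the transfer matrix from $S$ to $y$ has normal rank less than $|S|$ [4]. Add to $\mathcal G$ one input vertex for each element of $S$, with an edge to the state or sensor it acts on. For almost every realization, the normal rank equals the maximum number of vertex-disjoint paths from the input vertices to the sensors ([14]; see also [5, Lemma 1]). There are finitely many sets $S$, so the first claim follows.

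Suppose that $\delta_{\min}$ is finite, and let $S$ attain it. By Menger's theorem, a set $K$ of at most $|S|-1$ vertices meets all paths from the input vertices to the sensors. Fix a schedule and $L>n_x$, and consider attacks on $S$ that vanish from time $L$ on. Require that $x(L)=0$ and that the signals at $K$ vanish before time $L$. These are at most $(|S|-1)L+n_x$ homogeneous equations in $|S|L$ unknowns, so they have a nonzero solution. The signals at $K$ then vanish at all times.

Consider the vertices that reach a sensor along a path avoiding $K$. None is an input vertex, and their in-neighbors are of the same kind or lie in $K$. By induction on time, their signals vanish. Hence $y=0$. ∎

### B. Proofs of Section IV

Both upper bounds start from the cancellation strategy of [1, Theorem 2]. Fix a schedule and a cut $Z$. The attacker compromises $u_0$, the core sensors, and the exposed vertices of $Z$, which makes $1+m+e(Z)$ components. The compromised sensors are made to read zero. Each actuated state $x_l\in Z$, driven by $u_j$, is held at zero by

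$$a_j(k)=-A(k)(l,:)\,x(k)/B(k)(l,j). \tag{2}$$

What remains is a linear system, which we call the *pinned system*. Its inputs are $a_0$ and the signals $a_j$ of the frontier states $j\in\mathcal F\setminus Z$. Its output $\zeta(k)\in\mathbb R^{h(Z)}$ collects the signals at the sheltered vertices of $Z$. It has period $T$ if the schedule does.

**Lemma 2.** The pinned system has the following properties.

(a) If $\zeta=0$, then $y=0$.

(b) For every $a_0$, there are signals $a_j$, $j\in\mathcal F\setminus Z$, depending linearly and causally on $a_0$, for which $\zeta=0$.

*Proof.* (a) Let $\mathcal D$ be the set of vertices of $\mathcal H$ that reach a sensor along a path in $\mathcal H$ avoiding $Z$. It includes the sensors of $\mathcal H$ outside $Z$. Since $Z$ is a cut, $\mathcal D$ contains no frontier state. Thus, no vertex of $\mathcal D$ receives an attack signal, and all in-neighbors of $\mathcal D$ lie in $\mathcal D\cup Z$. The signals at $Z$ vanish, so those at $\mathcal D$ vanish by induction on time. The core sensors read zero by construction.

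(b) Apply (2) also to the states in $\mathcal F\setminus Z$. All frontier states then stay at zero. No other state of $\mathcal H$ has an in-neighbor in the core, so all states of $\mathcal H$ stay at zero. ∎

**Proof of Lemma 1.** The separators that define $\delta_r$ contain no core state, so they must contain all core sensors. A path from $x_0$ to any other sensor continues, after its last core state, as a path in $\mathcal H$ from $\mathcal F$. Conversely, every such path in $\mathcal H$ extends backwards through the core to $x_0$. The separators are therefore exactly the unions of the set of core sensors with a cut having $h(Z)=0$. This gives $\delta_r=1+m+\kappa$.

For such a cut, $\zeta$ has no entries. Lemma 2(a) then gives $y=0$ for every $a_0$, which proves the inequality. ∎

For periodic systems, we use the standard lifting [15]. The *stream* of a scalar signal $s$ at phase $p\in\{0,\dots,T-1\}$ is $\sum_{q\ge0}s(p+qT)z^q$. We write $\hat s$ for the vector of all streams of a scalar or vector signal. A causal linear system of period $T$ with zero initial state maps input streams to output streams through a matrix of power series in $z$.

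**Proof of Theorem 1.** Write $h=h(Z)$. In the pinned system,

$$\hat\zeta=G_0\hat a_0+\sum_{j\in\mathcal F\setminus Z}G_j\hat a_j,$$

where all the matrices have size $hT\times T$. For $S\subseteq\mathcal F\setminus Z$, let $V_S$ be the span over $\mathbb K$ of the columns of $G_j$, $j\in S$. Let $V=V_{\mathcal F\setminus Z}$. Applying Lemma 2(b) to unit impulses at times $0,\dots,T-1$ shows that the columns of $G_0$ lie in $V$.

Start from $S=\emptyset$. As long as $V_S\ne V$ and $\dim V_S\le(h-1)T$, add an index that enlarges $V_S$. This stops with $|S|\le(h-1)T+1$. At that point, either $V_S=V$, or $V_S$ has codimension less than $T$ in $\mathbb K^{hT}$.

In both cases, there is a nonzero $\hat a_0\in\mathbb K^T$ with $G_0\hat a_0\in V_S$. Choose $\hat a_j$, $j\in S$, that make $\hat\zeta=0$. After multiplication by a common power of $z$, all these series are streams of signals. By Lemma 2(a), we obtain a perfectly undetectable attack with $a_0\ne0$ and at most $1+m+e(Z)+|S|$ components. ∎

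**Proof of Theorem 2.** Write $P=P_T$, and read phases modulo $T$.

*Step 1: Routes.* Form a graph $\mathcal H_T$ with one copy of each exposed vertex, and $T$ copies $(v,p)$, one per phase, of each sheltered vertex $v$. Consider an edge $v\to w$ of $\mathcal H$ with $v\ne w$. If both ends are sheltered, include the edges $(v,p)\to(w,p+1)$. Otherwise, join every copy of $v$ to every copy of $w$.

By the integral max-flow min-cut theorem, $\mathcal H$ contains $P$ simple paths from $\mathcal F$ to the sensors that use each exposed vertex at most once and each sheltered vertex at most $T$ times. Each such path $v_0,v_1,\dots$ has $T$ lifts to $\mathcal H_T$, indexed by $p$ and obtained by replacing each sheltered $v_i$ with $(v_i,p+i)$. Counting with multiplicity, every vertex of $\mathcal H_T$ lies on at most $T$ of these $TP$ lifts. Hence, at least $P$ vertices are needed to meet all of them.

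By Menger's theorem, $\mathcal H_T$ contains $P$ vertex-disjoint paths from $\mathcal F$ to copies of sensors. We call them *routes*. By shortening, we may assume that the first vertex $f_j$ of route $j$ is its only frontier state.

*Step 2: The schedule.* Give each state vertex $q$ on a route a phase $\phi(q)$. A sheltered copy $(v,p)$ has phase $p$. An exposed state followed by a sheltered copy $(w,p)$ has phase $p-1$. Other exposed states have phase $0$. Thus, for consecutive state vertices $q\to q'$ on a route,

$$\phi(q')=\phi(q)+1\quad\text{whenever }q'\text{ is sheltered}. \tag{3}$$

The matrices $\Lambda(k)$ keep the following entries of $A$ and turn off all others:

- the diagonal, at all times;
- the edges of a spanning tree of the core directed away from $x_0$, at all times;
- one edge from the core to each $f_j$, at all times, whose weight we call $g_j$;
- for consecutive state vertices $q\to q'$ on a route, the corresponding edge, at the times $k\equiv\phi(q)$.

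This takes one maximum flow computation in $\mathcal H_T$.

For almost every realization, each core state is obtained from $a_0$ through a cascade of nonzero first-order filters, and no other attack signal affects it. Therefore, a perfectly undetectable attack with $a_0\ne0$ uses $u_0$ and all $m$ core sensors. This proves the theorem if $P<T$. From now on, let $P\ge T$. We must show that any set $S$ of at most $P-T$ further components is insufficient.

*Step 3: One stream per component.* Let $\eta_j$ be the stream of the sensor that ends route $j$, at the phase of the last state vertex of that route. If $y=0$, then $\eta=(\eta_1,\dots,\eta_P)^\top=0$.

An exposed state on a route affects the other states and $\eta$ only through its stream at its own phase. An exposed state on no route affects neither. An attack on an actuator adds a signal to its state, and only one stream of that signal can be passed on. An exposed sensor occurs in at most one $\eta_j$. By superposition,

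$$\eta=M\,\mathrm{diag}(g)\,\Gamma\,\hat a_0+\sum_{c\in S}\nu_c\,\epsilon_c. \tag{4}$$

Here, $\mathrm{diag}(g)\Gamma$ is the $P\times T$ matrix that maps $\hat a_0$ to the streams of $f_1,\dots,f_P$ at their phases. The $P\times P$ matrix $M$ maps these streams to $\eta$. Each $\nu_c\in\mathbb K^P$ is a fixed column, and each $\epsilon_c$ is a scalar stream determined by the attack on $c$.

None of $M$, $\Gamma$, and $\nu_c$ depends on $g$. All their series coefficients are polynomials in the entries of $A,B,C$. Hence, a minor that is nonzero for one realization is nonzero for almost every realization.

*Claim 1. For almost every realization, $M$ is invertible.*

Set the diagonal entries of the sheltered states to $0$, and all other free entries to $1$. Let $q\to q'$ be consecutive state vertices on a route. We compare their streams at their respective phases.

If $q'=(w,p)$ is sheltered, then by (3) and the disjointness of the routes, the edge from $q$ is the only edge into $w$ that is on at phase $p-1$. Thus, the stream of $q'$ is $1$ or $z$ times the stream of $q$.

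If $q'$ is exposed, it has a self-loop of weight $1$ by Assumption 2. Its only other input is $q$, once per period. Thus, its stream is $1/(1-z)$ or $z/(1-z)$ times the stream of $q$.

It follows that $M$ is diagonal with nonzero diagonal entries, which proves the claim.

*Claim 2. For almost every realization, every $T\times T$ minor of $\Gamma$ is nonzero.*

Set the diagonal entries of the core to $0$. Set the tree weights and the gain of $u_0$ to $1$. Let $\theta_j$ be the diagonal entry of $f_j$, which is free by Assumption 2. The response of $f_j$ to $a_0$ is

$$f_j(k)=g_j\sum_{l\ge0}\theta_j^{\,l}\,a_0(k-\Delta_j-l)$$

for some delay $\Delta_j\ge0$. Let $l_{jp}\in\{0,\dots,T-1\}$ be the residue of $\phi(f_j)-\Delta_j-p$ modulo $T$. Then, for some integers $q_{jp}\ge0$,

$$\Gamma(j,p)=\frac{\theta_j^{\,l_{jp}}z^{\,q_{jp}}}{1-\theta_j^Tz}.$$

Select $T$ rows and clear their denominators. The determinant is a signed sum, over the bijections $\pi$ from these rows to the phases, of $\prod_j\theta_j^{\,l_{j\pi(j)}}z^{\,q_{j\pi(j)}}$. For each $j$, the map $p\mapsto l_{jp}$ is injective. Different bijections thus give different monomials in $\theta$, and no cancellation occurs. The minor is therefore nonzero for some $\theta$, which proves the claim.

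*Step 4: Conclusion.* Fix all the entries other than $g$ so that both claims hold. The vectors $M^{-1}\nu_c$, $c\in S$, lie in the column space of some $P\times(P-T)$ matrix $W$ over $\mathbb K$ that has full column rank and does not depend on $g$. Laplace expansion gives

$$\det\begin{bmatrix}\mathrm{diag}(g)\Gamma&W\end{bmatrix}=\sum_{|J|=T}\pm\Big(\prod_{j\in J}g_j\Big)\det\Gamma_J\,\det W_{J^c},$$

where the subscripts select rows. The monomials in $g$ are distinct. Every $\det\Gamma_J$ is nonzero, and so is at least one $\det W_{J^c}$. Hence, the determinant is nonzero for almost every $g$. For such $g$, (4) shows that $\eta=0$ implies $\hat a_0=0$.

The set of realizations for which this implication fails is defined by rank conditions, so it is measurable. By Fubini's theorem, it has measure zero. There are finitely many sets $S$. Thus, for almost every realization, $\delta_\sigma(u_0)\ge1+m+(P-T+1)=\ell_T$. ∎

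**Proof of Corollary 1.** If $T<\tau$, then $P_T<\kappa$, so a cut attaining $P_T$ has $h(Z)\ge1$. For this cut, Theorem 1 gives $\delta^{(T)}\le\ell_T$. If $T=\tau=1$, then $\ell_1=\delta_r$, and Lemma 1 gives the same bound. Theorem 2 gives the reverse inequality.

Now let $T<\tau$, and let $Z$ attain $P_{T+1}$. If $h(Z)\ge1$, then $P_T\le P_{T+1}-1$. If $h(Z)=0$, then $P_{T+1}=\kappa>P_T$. In both cases, $\ell_{T+1}\ge\ell_T$. Lemma 1 gives $\ell_\tau=\delta_r+1-\tau$.

Finally, the least $T$ with $\ell_T\ge d$ is at most $\tau$. This period suffices by Theorem 2, and every shorter period $T'$ has $\delta^{(T')}=\ell_{T'}<d$. ∎

### C. Proofs of Section V

**Proof of Theorem 3.** If $f=0$, the claim follows from Lemma 2. Let $f\ge1$ and $h=h(Z)$. Put $q=\lceil f/h\rceil-1$, so that $0\le q<f/h$.

Consider inputs of the pinned system that vanish from time $L$ on. For $j=0$ and for $j\in\mathcal F\setminus Z$, let

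$$\Phi_j:\mathbb R^L\to\mathbb R^{hL+n_x}$$

map the input $a_j$ to its contribution to $(\zeta(0),\dots,\zeta(L-1),x(L))$. For $S\subseteq\mathcal F\setminus Z$, let $V_S$ be the sum of the ranges of $\Phi_j$, $j\in S$. Let $V=V_{\mathcal F\setminus Z}$.

Let $U$ be the space of signals $a_0\in\mathbb R^L$ for which the response in Lemma 2(b) has $x(L)=0$. Then $\dim U\ge L-n_x$ and $\Phi_0U\subseteq V$.

Order $\mathcal F\setminus Z$ greedily, at each step adding an index that increases $\dim V_S$ the most. The increase offered by a given index cannot grow as $S$ grows. Hence, the $f$ successive increases are nonincreasing, and they sum to $\dim V$. If $S$ consists of the first $f-q$ indices, then

$$\dim(V/V_S)\le\frac qf\dim V\le\frac qf\,(hL+n_x).$$

Since $qh/f<1$, the right-hand side is less than $L-n_x$ for large $L$. There is then a nonzero $a_0\in U$ with $\Phi_0a_0\in V_S$.

Suitable inputs $a_j$, $j\in S$, now make $\zeta$ vanish before time $L$ and make $x(L)=0$. The pinned system is at rest afterwards, so $\zeta=0$. By Lemma 2(a), the attack is perfectly undetectable. It uses at most $1+m+e(Z)+f-q$ components, as claimed. ∎

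**Proof of Theorem 4.** Theorem 2 gives $\delta^*\ge\ell_\tau$. If $\tau=1$, then $\ell_\tau=\delta_r$, and Lemma 1 gives equality. Let $\tau\ge2$, and write $e=e(Z)$ and $h=h(Z)$. Since $P_{\tau-1}<\kappa$,

$$e+(\tau-1)h\le\kappa-1, \tag{5}$$

and $h\ge1$ by the definition of $\kappa$.

1. If $h=1$, then Theorem 3 and (5) give $\delta^*\le m+e+2\le m+\kappa-\tau+2=\ell_\tau$.

2. If $h\ge2$, then (5) gives $\tau-1<\delta_r/h$. Hence, $\ell_\tau=\delta_r-(\tau-1)>(1-1/h)\delta_r$. In particular, $2\ell_\tau>\delta_r\ge\delta^*$.

3. In a single-layer network, a cut without sheltered vertices must equal $\mathcal F$, so $\kappa=|\mathcal F|$. Moreover, $e=|Z\cap\mathcal F|$, so $f=\kappa-e$. By (5), $f>(\tau-1)h$, that is, $\lceil f/h\rceil\ge\tau$. Theorem 3 gives $\delta^*\le m+\kappa-\tau+2=\ell_\tau$.

Cases 1 and 2 together give $\delta^*<2\ell_\tau$. ∎

**Proof of Corollary 2.** If $P_2\ge P_1+2$, then $\delta^{(2)}\ge\ell_2>\ell_1=\delta^{(1)}$.

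Otherwise, let $Z$ attain $P_2$. Since $P_1\le P_2-h(Z)$ and $P_2\le P_1+1$, we have $h(Z)\le1$. If $h(Z)=1$, Theorem 3 gives $\delta^*\le m+e(Z)+2=m+P_2\le\ell_1$. If $h(Z)=0$, then $\kappa=P_2\le P_1+1$, and Lemma 1 gives $\delta^*\le\ell_1+1$. ∎
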